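# Minimax Conditioning of Redundant Brownian and Sobolev RKHS Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer with one learning rate per coordinate depends on the coordinates in which a model is written. We determine how much the best choice of coordinates can achieve for ridge regression in a Sobolev RKHS of order $s>d/2$ on $[0,1]^d$, which covers the Brownian, Laplace, and Matérn kernels. Any $N$ functions, with arbitrary redundancy, may be fixed before the data are seen, and their learning rates are then tuned to the data. For ridge parameter $\rho$, $d\ge2$, $s>3/2$, and $N$ above a polynomial threshold, the minimax condition number is

$$
\max\{1,\rho^{-\gamma}(\log N)^{-\beta}\},\qquad
\gamma=\frac{2s-3}{4s-4},\qquad
\beta=\max\Big\{1,\gamma\,\frac{2s+d-2}{d-1}\Big\},
$$

up to an arbitrarily small power of $\rho$. Removing ill-conditioning therefore takes exponentially many coordinates. If $d=1$ or $s\le3/2$, polynomially many coordinates achieve condition number $O(\rho^{-\varepsilon})$ for each $\varepsilon>0$. The lower bound extends to block preconditioners and to the iteration count of stable adaptive methods.

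## 1 Introduction

A reproducing kernel specifies a function space and a regularizer, but leaves the parameterization open. That choice matters for gradient descent (GD), and even orthogonal changes matter for Adam (Kingma and Ba, 2015; Singh, 2026). Southworth et al. (2026) analyze a change between spline and ReLU bases as a preconditioner. Mohammadigohari and Camps-Valls (2026) compare nodal, increment, and spectral coordinates of one Brownian RKHS on $[-A,A]$. They bound the increment condition number by $1+A/\rho$ for every sample and mesh, and show that signed permutations are Adam's only universal orthogonal symmetries. They note two limitations: the bound deteriorates as $\rho\to0$, and the symmetry result does not rank coordinate systems.

Both limitations lead to one question. *Can a kernel model be parameterized once, so that coordinatewise learning rates make it well conditioned for every sample?* Redundant coordinates must be allowed, since multilevel preconditioning is itself diagonal scaling in a redundant system (Bramble et al., 1990; Griebel, 1994).

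Earlier work treats parts of this question. Optimal scaling has been studied for a given matrix or frame (van der Sluis, 1969; Kutyniok et al., 2013; Jambulapati et al., 2023). Ill-conditioning has been documented for Fourier coordinates in Gaussian process regression (Barnett et al., 2023), and lower bounds are known for particular multilevel and Schwarz methods (Oswald, 1999; Brenner, 2007). Robust solvers often build new functions from the data or the operator (Efendiev et al., 2012; Owhadi, 2017; Díaz et al., 2023). We know of no earlier result showing that this dependence is necessary against all fixed systems of subexponential size.

Our contributions are:

1. matching upper and lower bounds over all linear parameterizations, in every dimension and at every Sobolev smoothness;
2. the resulting threshold $s=3/2$ for $d\ge2$, and the number of coordinates needed to remove ill-conditioning above it;
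3. iteration lower bounds that allow learning rates to depend on the entire problem and trajectory; and
4. an explicit multilevel dictionary attaining the optimal exponents.

All proofs are in the appendix.

## 2 Notation and Preliminaries

Let $\Omega=[0,1]^d$, $s>d/2$, and $\nu=s-d/2$. The RKHS $\mathcal H$ is $H^s(\Omega)$ with any equivalent Hilbert norm $\|\cdot\|$. The Matérn kernel of smoothness $\nu$ generates this space (Wendland, 2005). For $0<\nu<1$, so does the fractional Brownian kernel with an intercept,

$$
1+\tfrac12\big(|x|^{2\nu}+|x'|^{2\nu}-|x-x'|^{2\nu}\big).
$$

Apart from the anchor, Brownian profiles are the case $d=s=1$.

Fix $0<\rho\le1/2$ and write $\Lambda=1/\rho$. A sample $(x_i,y_i)_{i\le n}$, with repetitions allowed, has empirical input measure $\mu$. Dividing the ridge objective by $\rho$ gives the objective and Hessian form

$$
\mathcal L(f)=\frac{\Lambda}{2n}\sum_{i=1}^n(f(x_i)-y_i)^2+\frac12\|f\|^2,
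\qquad
a(f,g)=\langle f,g\rangle+\Lambda\int fg\,d\mu .
$$

We abbreviate $a(f,f)$ to $a(f)$. The dual norm of a functional is $|\lambda|_a=\sup\{\lambda(f):a(f)\le1\}$, and $|\lambda|_{a,V}$ is the same supremum over a subspace $V$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $s$, and the norm unless stated otherwise.

## 3 Redundant Coordinate Representations

We fix the represented space and the objective, and vary only the coordinates.

**Definition 1 (Resolving space).** A finite-dimensional $V\subset\mathcal H$, with orthogonal projection $\Pi_V$, is *resolving* if $\|f\|_\infty^2\le\rho\|f\|^2$ for all $f\perp V$.

Equivalently, the squared power function of $V$ is at most $\rho$. Kernel sections at a uniform grid of $O(\rho^{-d/(2\nu)})$ points span such a space (Wendland, 2005). For Brownian profiles of mesh size $h$, the condition reads $h\le4\rho$.

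**Definition 2 (Coordinates and learning rates).** A *dictionary* for $V$ is a spanning family $\Psi=(\psi_1,\dots,\psi_N)$. It represents $f_{\mathbf z}=\sum_jz_j\psi_j$, with Hessian $\mathbf H=(a(\psi_i,\psi_j))_{ij}$. Learning rates $\mathbf D=\operatorname{diag}(\eta_1,\dots,\eta_N)\succeq0$ give the update $\mathbf z\mapsto\mathbf z-\mathbf D\nabla_{\mathbf z}\mathcal L$.

**Proposition 1 (Induced preconditioner).** The update multiplies the error in $V$ by $I-\mathcal A_{\mathbf D}$, where $\mathcal A_{\mathbf D}f=\sum_j\eta_ja(f,\psi_j)\psi_j$. The extreme eigenvalues of $\mathcal A_{\mathbf D}$ are the extreme values of

$$
\frac{P_{\mathbf D}(\lambda)}{|\lambda|_{a,V}^2},
\qquad P_{\mathbf D}(\lambda):=\sum_j\eta_j\lambda(\psi_j)^2,
\qquad 0\ne\lambda\in V^*.
$$

The largest is the *sharpness* $S(\mathbf D)=\lambda_{\max}(\mathbf D^{1/2}\mathbf H\mathbf D^{1/2})$. In particular,

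$$
P_{\mathbf D}(\lambda)\le S(\mathbf D)\,|\lambda|_a^2\qquad(\lambda\in\mathcal H^*).\tag{1}
$$

Let $\kappa(\Psi,\mathbf D,\mu)$ be the ratio of these extreme eigenvalues, or $\infty$ if $\mathcal A_{\mathbf D}$ is singular. Parameter directions that represent the zero function do not affect it.

**Definition 3 (Minimax condition number).** With $\Psi$ ranging over dictionaries of size $N$ for $V$,

$$
\kappa^\star(V,N,\rho)=\inf_\Psi\ \sup_\mu\ \inf_{\mathbf D}\ \kappa(\Psi,\mathbf D,\mu).
$$

The dictionary may depend on the kernel and on $\rho$. An orthonormal basis with a scalar step, which is the analogue of increment descent, gives $\kappa^\star\lesssim1/\rho$.

## 4 Optimal Conditioning

For $d\ge2$ and $s>3/2$, set

$$
\gamma=\frac{2s-3}{4s-4},\qquad
\zeta=\frac{2s+d-2}{d-1},\qquad
\beta=\max\{1,\gamma\zeta\}=
\begin{cases}1,&\nu\le1,\\ \gamma\zeta,&\nu\ge1.\end{cases}
$$

For $d=1$ or $s\le3/2$, set $\gamma=0$ and $\beta=1$.

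**Theorem 1 (Minimax conditioning).** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $0<\rho\le1/2$, let $V$ be resolving, and let $N\ge2\max\{\dim V,\rho^{-C_\varepsilon}\}$. Then, with $K=\max\{1,\rho^{-\gamma}(\log N)^{-\beta}\}$,

$$
\frac{cK}{\log(e/\rho)}\ \le\ \kappa^\star(V,N,\rho)\ \le\ C_\varepsilon\,\rho^{-\varepsilon}K .
$$

The lower bound holds for all $N\ge\max\{2,\dim V\}$, and its denominator can be omitted when $\nu\ne1$.

Letting $\rho\to0$ gives the following consequence at once.

**Corollary 1 (Cost of overparameterization).** Let the spaces $V_\rho$ be resolving and have dimension polynomial in $1/\rho$.

1. The infimum of the exponents $\gamma'$ for which polynomial-size dictionaries achieve $\kappa^\star=O(\rho^{-\gamma'})$ is $\gamma$. It vanishes exactly when $d=1$ or $s\le3/2$.
2. If $\gamma>0$, then $\kappa^\star=\rho^{-o(1)}$ if and only if $\log N\ge\rho^{-\gamma/\beta+o(1)}$.

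| Kernel | $d$ | Best condition number at polynomial size | $\log N$ needed to remove it |
|---|---|---|---|
| Any Matérn | $1$ | $1$ | – |
| Brownian or Laplace | $2$ | $1$ | – |
| Brownian or Laplace | $\ge3$ | $\rho^{-(d-2)/(2d-2)}$ | $\rho^{-(d-2)/(2d-2)}$ |
| Matérn $3/2$ | $2$ | $\rho^{-1/3}$ | $\rho^{-1/5}$ |
| Matérn $5/2$ | $3$ | $\rho^{-5/12}$ | $\rho^{-2/9}$ |

*Table 1: Instances of Corollary 1, up to arbitrarily small powers of $\rho$.*

The threshold has a geometric explanation. For $s>3/2$, normal derivatives have traces on hypersurfaces. When the inputs lie on a finely wrinkled hypersurface, some function of small norm vanishes on them and has unit normal slope. It must follow every wrinkle, and a fixed dictionary cannot anticipate exponentially many patterns.

## 5 Coordinates and Optimizers

A condition number describes a fixed $\mathbf D$. Our construction gives one functional that is slow for all stable learning rates simultaneously, so adapting them during training does not remove the obstruction.

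**Theorem 2 (Iteration lower bounds).** Let $d\ge2$, $s>3/2$, and $N\ge2$. Put $K_-=\rho^{-\gamma}(\log N)^{-\beta}$, divided by $\log(e/\rho)$ if $\nu=1$, and suppose $K_-\ge C$. For any $\psi_1,\dots,\psi_N\in\mathcal H$ there is a sample of size at most $\rho^{-C}$ with

$$
y_i=f^\circ(x_i),\qquad \|f^\circ\|\le C,\qquad \mathcal L(f^\circ)\le\mathcal L(0)/8,
$$

for which the following hold. Start at $\mathbf z_0=0$ and choose diagonal matrices $\mathbf D_t\succeq0$ in any way.

1. If $\mathbf z_{t+1}=\mathbf z_t-\mathbf D_t\nabla\mathcal L(\mathbf z_t)$ and $S(\mathbf D_t)\le2-\vartheta$ for some $\vartheta>0$, halving the objective takes at least $c\vartheta K_-$ steps.
2. Let $\mathbf z_{t+1}=\mathbf z_t-\mathbf D_t\mathbf m_t$, where $\mathbf m_t$ is a convex combination of the gradients so far. If $S(\mathbf D_t)\le\bar S$ and $\mathcal L(\mathbf z_t)\le U\mathcal L(0)$ throughout, halving the objective takes at least $c\bar S^{-1}\sqrt{K_-/U}$ steps.

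Full-batch Adam with bias correction has the form in item 2. The sharpness bound is a hypothesis, which agrees with the behavior observed by Cohen et al. (2022).

**Corollary 2 (Block preconditioners).** Suppose the dictionary consists of $N$ fixed blocks of at most $B$ functions, and the learning rates are positive semidefinite block-diagonal matrices. Theorem 2 and the lower bound of Theorem 1 hold with $B\log N$ in place of $\log N$.

This covers additive Schwarz and multilevel methods on data-independent subspaces of dimension at most $B$, including those with exact local solves.

## 6 Explicit Multilevel Representation

The upper bound has two steps. We first construct a well-conditioned family that depends on the sample. We then approximate each member by the mean of a random element of a fixed dictionary. The sampling probabilities become the learning rates.

Fix an integer $J\ge1$, and put $b=\max\{5,\lceil\Lambda^{1/(2\nu J)}\rceil\}$ and $\ell_j=b^{-j}$. For $0\le j\le J$, let $\mathcal D_j$ be the partition of $\Omega$ into closed cubes of side $\ell_j$. Concentric dilates are written $2Q$, $3Q$, and so on. Note that $\ell_J^{2\nu}\le\rho$ and $\ell_J^{-1}\le C_J\Lambda^{1/(2\nu)}$. We write $x\lessapprox y$ for $x\le C_Jb^Cy$, where the exponent $C$ is independent of $J$.

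Fine scales are handled by the sample-independent form

$$
a_0(f)=\|f\|^2+\ell_J^{-2s}\|f\|_{L^2}^2 .
$$

Call $u\in\mathcal H$ *localized at* $Q\in\mathcal D_j$ if it vanishes outside $2Q$, $a(u)\le1$, and $\|u\|_\infty\le\ell_j^\nu$.

**Proposition 2 (Sample-dependent frame).** For every sample there is a family $\mathcal U$ of localized functions, at most $C$ per cube, such that

$$
|\lambda|_a^2\lessapprox\sum_{u\in\mathcal U}\lambda(u)^2+|\lambda|_{a_0}^2\qquad(\lambda\in\mathcal H^*).
$$

For a random function $X$, let $\sigma(X)=\sup_{|\lambda|_a\le1}\mathbb E\lambda(X)^2$.

**Proposition 3 (Sample-independent encoding).** For each integer $1\le L\le\Lambda$ there is a set $\mathcal C_L\subset\mathcal H$ of size at most $\Lambda^{C_JL}$ with the following property. For every sample and every $u$ localized at $Q$, some random $X\in\mathcal C_L$, vanishing outside $6Q$, satisfies

$$
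a_0(u-\mathbb EX)\lessapprox1,\qquad
\sigma(X)\lessapprox K_L:=\max\{1,\Lambda^\gamma L^{-\beta}\}.
$$

Proposition 2 uses local energy minimization, as do operator-adapted coarse spaces (Efendiev et al., 2012; Owhadi, 2017). Proposition 3 is the main step. It combines a stopping-time decomposition in the style of Carleson (1962) with Maurey's sampling method (Pisier, 1981); Gandikota et al. (2021) study the related unbiased quantization of Euclidean vectors. Our estimate near the zeros of $u$ has the same threshold $3/2$ as the Sobolev boundedness of $u\mapsto|u|$ (Bourdaud and Meyer, 1991).

## 7 Conclusion

In one dimension, or at smoothness at most $3/2$, a polynomial-size parameterization with coordinatewise learning rates removes almost all dependence of the conditioning on $\rho$. In all other cases it can reduce $1/\rho$ to $\rho^{-(2s-3)/(4s-4)}$, and this exponent is optimal. Further coordinates help only through a power of their logarithm.

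**Limitations.** The bounds are worst-case over samples, their constants depend on $d$, and they match only up to $\rho^{-\varepsilon}$. The upper bound does not provide a fast solver or show that Adam finds the required learning rates. The iteration bounds assume full gradients and bounded sharpness. They do not cover conjugate gradients or nonlinear parameterizations.

## References

- A. Barnett, P. Greengard, M. Rachh (2023). Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065.
- G. Bourdaud, Y. Meyer (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97.
- J. Bramble, J. Pasciak, J. Xu (1990). Parallel multilevel preconditioners. *Math. Comp.* 55.
- S. Brenner (2007). Lower bounds in domain decomposition. *Lect. Notes Comput. Sci. Eng.* 55.
- L. Carleson (1962). Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.* 76.
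- J. Cohen et al. (2022). Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
- M. Díaz, E. Epperly, Z. Frangella, J. Tropp, R. Webber (2023). Robust, randomized preconditioning for kernel ridge regression. arXiv:2304.12465.
- T. Dupont, R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Y. Efendiev, J. Galvis, R. Lazarov, J. Willems (2012). Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms. *ESAIM: M2AN* 46.
- V. Gandikota, D. Kane, R. Maity, A. Mazumdar (2021). vqSGD: Vector quantized stochastic gradient descent. *AISTATS*.
- M. Griebel (1994). Multilevel algorithms considered as iterative methods on semidefinite systems. *SIAM J. Sci. Comput.* 15.
- P. Grisvard (1985). *Elliptic Problems in Nonsmooth Domains*. Pitman.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian (2023). Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
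- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- G. Kutyniok, K. Okoudjou, F. Philipp, E. Tuley (2013). Scalable frames. *Linear Algebra Appl.* 438.
- M. Mohammadigohari, G. Camps-Valls (2026). Optimization geometry of equivalent Brownian RKHS representations. arXiv:2609.21693.
- P. Oswald (1999). On the robustness of the BPX-preconditioner with respect to jumps in the coefficients. *Math. Comp.* 68.
- H. Owhadi (2017). Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- D. Singh (2026). The loss does not see the basis, but Adam does. arXiv:2608.05136.
- B. Southworth, J. Actor, G. Harper, E. Cyr (2026). Multilevel training for Kolmogorov Arnold networks. arXiv:2603.04827.
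- A. van der Sluis (1969). Condition numbers and equilibration of matrices. *Numer. Math.* 14.
- H. Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.

## Appendix A. Additional Notation

Let $|f|_{s,E}$ be the top-order Sobolev–Slobodeckij seminorm on $E$, and let $k=\lceil s\rceil-1$. For a grid cube $Q$ of side $\ell$, set

$$
Q^*=3Q\cap\Omega,\qquad
\|f\|_{Q^*}^2=|f|_{s,Q^*}^2+\ell^{-2s}\|f\|_{L^2(Q^*)}^2 .
$$

Let $p_Q$ be the $L^2(Q^*)$ projection onto polynomials of degree at most $k$. It is uniformly bounded in the supremum norm. We use the following standard facts (Dupont and Scott, 1980; Grisvard, 1985), rescaled to $Q^*$.

- **(S1)** $\|f\|_{\infty,Q^*}\lesssim\ell^\nu\|f\|_{Q^*}$, and the reverse inequality holds for polynomials of degree at most $k$. The unit ball of $\mathcal H$ is uniformly Hölder continuous.
- **(S2)** $\|f-p_Qf\|_{Q^*}\lesssim|f|_{s,Q^*}$. The analogous $L^2$ approximation bound holds on cubes at every positive order.
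- **(S3)** If $\theta$ is smooth, supported in $2Q$, and has derivatives of each order $i$ bounded by $C_i\ell^{-i}$, then $\|\theta f\|\lesssim\|f\|_{Q^*}$.
- **(S4)** Over the cubes of one grid, $\sum_Q|f|_{s,Q^*}^2\lesssim\|f\|^2$.
- **(S5)** If $d\ge2$ and $s>3/2$, then $\|\partial_df(\cdot,x_d)\|_{H^{s-3/2}([0,1]^{d-1})}\lesssim\|f\|$, uniformly in $x_d$.

We also use Markov's inequality: a polynomial of degree at most $k$ satisfies $\ell\|\nabla p\|_{\infty,Q^*}\lesssim\|p\|_{\infty,Q^*}$. Finally, for independent uniform signs $\xi_i$ and vectors $h_i$ in a Hilbert space (Pinelis, 1994),

$$
\Pr\Big(\Big\|\sum_i\xi_ih_i\Big\|^2>2L\sum_i\|h_i\|^2\Big)\le2e^{-L}.\tag{2}
$$

Two elementary lemmas on overlap and sampling are proved in Appendix D.

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

If $\hat f$ minimizes $\mathcal L$ on $V$, then $\partial_j\mathcal L=a(f_{\mathbf z}-\hat f,\psi_j)$, which gives the error recursion. The operator $\mathcal A_{\mathbf D}$ is $a$-self-adjoint. For $\lambda=a(g,\cdot)$ with $g\in V$, we have $a(\mathcal A_{\mathbf D}g,g)=P_{\mathbf D}(\lambda)$ and $a(g)=|\lambda|_{a,V}^2$. The nonzero spectrum of $\mathcal A_{\mathbf D}$ is that of the Gram matrix of the functions $\sqrt{\eta_j}\psi_j$. Finally, $|\lambda|_{a,V}\le|\lambda|_a$. ∎

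### B.2 Proof of Theorem 2

**Step 1: scales.** Put $r=d-1$, $s'=s-3/2$, and $L=\log(8N)$. Choose powers of two $\ell\le R$ with $(R/\ell)^r\asymp L$, where the ratio $(R/\ell)^r/L$ exceeds a large constant fixed in Step 3. Normalize them by

$$
\ell\asymp\Lambda^{-1/(4s-4)}\quad(\nu\le1),
\qquad
R\asymp(\Lambda/L^\zeta)^{-1/(4s-4)}\quad(\nu>1).
$$

Observe that $2s'-r=2\nu-2$. Hence $R^r\lesssim L\Lambda^{-\gamma}\lesssim1/K_-$ in the first case, and $R^{2s'}\asymp1/K_-$ in the second. Since $K_-$ is large, $R\le1$.

Set $\delta=\ell^{s-1/2}/4\le\ell/4$. Using $\zeta=1+(2s-1)/r$, substitution gives in both cases

$$
\frac{L}{\Lambda\delta^2}\lesssim\frac1{K_-}.\tag{3}
$$

In particular, $1/\delta$ and $1/\ell$ are polynomially bounded in $\Lambda$.

**Step 2: measurements.** Divide $[0,1]^r$ into $M=\ell^{-r}$ cells of side $\ell$. Let $E_i$ be the concentric cube of side $\ell/2$ in cell $i$. Place a uniform grid $X_i$ in each $E_i$, all of the same cardinality. Define $\mathbf v,\mathbf g:\mathcal H\to\mathbb R^M$ by

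$$
v_i(f)\pm\delta g_i(f)=\frac1{|X_i|}\sum_{x'\in X_i}f(x',\tfrac12\pm\delta).
$$

Let $\mathbf g^\circ$ be defined in the same way with Lebesgue averages over $E_i$. By Hölder continuity, grids of polynomial size ensure $\|\mathbf g-\mathbf g^\circ\|_{\mathrm{HS}}^2\le\rho$, where HS denotes the Hilbert–Schmidt norm. The slow functional will be the mean normal slope

$$
\Gamma(f)=\frac1M\sum_ig_i(f).
$$

**Step 3: slopes are close to a low-dimensional space.** Let $F\subset\mathbb R^M$ consist of the vectors of averages over the $E_i$ of piecewise polynomials of degree at most $k$ on the grid of side $R$. Let $\Pi$ be the Euclidean projection onto $F$, and put $\Pi^\perp=I-\Pi$.

Within one cube of side $R$, these averages are the values of a polynomial of degree at most $k$ at the cell centers. When $R/\ell$ is large, Markov's inequality shows that its modulus is at least half its maximum at a fixed fraction of the centers. Thus $w_i^2\lesssim(\ell/R)^r\|\mathbf w\|_2^2$ for $\mathbf w\in F$. We fix the constant in Step 1 so that

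$$
\max_i\Pi_{ii}\le\frac1{8L}.\tag{4}
$$

The difference quotient $[f(\cdot,\frac12+\delta)-f(\cdot,\frac12-\delta)]/(2\delta)$ is an average of traces of $\partial_df$. By (S5), its $H^{s'}$ norm is $O(\|f\|)$. Averaging over the $E_i$ has norm $O(\sqrt M)$ from $L^2$ to $\mathbb R^M$. By (S2) on a dyadic grid of side $h$, the operator $\mathbf g^\circ$ is therefore within $O(\sqrt Mh^{s'})$ of an operator of rank $O(h^{-r})$. For $h=R$, the range of that operator lies in $F$. Bounding singular values with all these approximations gives

$$
\|\Pi^\perp\mathbf g^\circ\|_{\mathrm{HS}}^2
\lesssim M\sum_{i=1}^M\min\{R^{2s'},i^{-2s'/r}\}
\lesssim
\begin{cases}
M^2\ell^{2s'},&\nu<1,\\
M^2\ell^{2s'}\log(eM),&\nu=1,\\
MR^{2s'-r},&\nu>1.
\end{cases}
$$

For $\nu\le1$ we have $\ell^{2s'}\asymp\Lambda^{-\gamma}$, and in all cases $L/M\asymp R^r$. The difference $\mathbf g-\mathbf g^\circ$ is controlled by (3). Hence

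$$
\frac L{M^2}\|\Pi^\perp\mathbf g\|_{\mathrm{HS}}^2\lesssim\frac1{K_-}.\tag{5}
$$

**Step 4: a pattern that the dictionary misses.** Products of vectors are taken entrywise. By (2), (4), and a union bound with failure probability at most $4Ne^{-L}=1/2$, there is $\boldsymbol\xi\in\{\pm1\}^M$ such that every $\mathbf v=\mathbf v(\psi_j)$ satisfies

$$
\langle\boldsymbol\xi,\mathbf v\rangle^2\le2L\|\mathbf v\|_2^2,
\qquad
\|\Pi(\boldsymbol\xi\mathbf v)\|_2\le\tfrac12\|\mathbf v\|_2 .\tag{6}
$$

Define the operators $\mathbf u=\mathbf v+\delta\boldsymbol\xi\mathbf g$ and $\mathbf u'=\mathbf v-\delta\boldsymbol\xi\mathbf g$. Evaluated at any $\psi_j$,

$$
\|\mathbf v\|_2
\overset{(a)}\le\|\Pi(\boldsymbol\xi\mathbf v)\|_2+\|\Pi^\perp(\boldsymbol\xi\mathbf u-\delta\mathbf g)\|_2
\overset{(b)}\le\tfrac12\|\mathbf v\|_2+\|\mathbf u\|_2+\delta\|\Pi^\perp\mathbf g\|_2 .
$$

Step (a) uses $\boldsymbol\xi\mathbf v=\boldsymbol\xi\mathbf u-\delta\mathbf g$, and (b) uses (6). Absorb the first term on the right. Since $\delta M\Gamma=\langle\boldsymbol\xi,\mathbf u\rangle-\langle\boldsymbol\xi,\mathbf v\rangle$, the first inequality in (6) now yields

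$$
\delta^2M^2\Gamma(\psi_j)^2\lesssim
\langle\boldsymbol\xi,\mathbf u(\psi_j)\rangle^2
+L\|\mathbf u(\psi_j)\|_2^2
+L\delta^2\|\Pi^\perp\mathbf g(\psi_j)\|_2^2 .\tag{7}
$$

**Step 5: the sample.** Let $\varphi_i$ be disjointly supported translates of a smooth bump of scale $\ell$, with $\varphi_i=1$ on $E_i\times[\frac12-\frac\ell4,\frac12+\frac\ell4]$. Put

$$
f^\circ(x)=x_d-\tfrac12-\delta\sum_i\xi_i\varphi_i(x).
$$

Scaling and Lemma D.1 give $\|f^\circ\|^2\lesssim1+\delta^2M\ell^{-2\nu}$, so $\|f^\circ\|^2\le C_0$ for a constant $C_0$.

Distribute mass $1-\omega$ uniformly on $\bigcup_iX_i\times\{\frac12+\xi_i\delta\}$, where $f^\circ=0$. Distribute mass $\omega$ uniformly on $\bigcup_iX_i\times\{\frac12-\xi_i\delta\}$, where $f^\circ=-2\xi_i\delta$. Take

$$
\omega=\frac A{\Lambda\delta^2},\qquad A\in[2C_0,4C_0],\qquad 1/\omega\in\mathbb N,\qquad \omega\le\frac1{100}.
$$

This is possible by (3). Repeating points realizes the measure as a sample of polynomial size, which we label by $f^\circ$. Then $\mathcal L(0)=2A$ and $\mathcal L(f^\circ)\le C_0/2\le\mathcal L(0)/8$.

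Suppose $\mathcal L(f)\le A$. Jensen's inequality on each $X_i$ gives

$$
\|\mathbf u(f)\|_2^2\le4\omega\delta^2M,
\qquad
\|\mathbf u'(f)+2\delta\boldsymbol\xi\|_2^2\le2\delta^2M .
$$

The difference of these two vectors is $2\delta\boldsymbol\xi(\mathbf g(f)-\mathbf 1)$. Hence $|\Gamma(f)-1|\le\sqrt\omega+1/\sqrt2<0.9$, and

$$
\mathcal L(f)\le\mathcal L(0)/2\quad\Longrightarrow\quad\Gamma(f)\ge0.1 .\tag{8}
$$

**Step 6: all learning rates are slow.** Jensen's inequality also gives $a(f)\ge\Lambda\|\mathbf u(f)\|_2^2/(2M)$. Thus $|\langle\mathbf w,\mathbf u(\cdot)\rangle|_a^2\le2M\|\mathbf w\|_2^2/\Lambda$ for every $\mathbf w$. Multiply (7) by $\eta_j$ and sum over $j$:

$$
P_{\mathbf D}(\Gamma)
\overset{(a)}\lesssim S(\mathbf D)\Big(\frac L{\Lambda\delta^2}+\frac L{M^2}\|\Pi^\perp\mathbf g\|_{\mathrm{HS}}^2\Big)
\overset{(b)}\lesssim\frac{S(\mathbf D)}{K_-}.\tag{9}
$$

Step (a) applies (1) to $\langle\boldsymbol\xi,\mathbf u\rangle$ and to each coordinate of $\mathbf u$ and $\Pi^\perp\mathbf g$, using $a(f)\ge\|f\|^2$ for the last. Step (b) is (3) and (5). The bound holds for every $\mathbf D$.

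**Step 7: iterations.** By (9) and Cauchy–Schwarz, a step $-\mathbf D\mathbf m$ changes $\Gamma$ by at most $C(S(\mathbf D)/K_-)^{1/2}\|\mathbf D^{1/2}\mathbf m\|_2$.

In item 1, step $t$ decreases $\mathcal L$ by at least $\frac\vartheta2\|\mathbf D_t^{1/2}\nabla\mathcal L(\mathbf z_t)\|_2^2$. These squared norms therefore sum to at most $4A/\vartheta$. Cauchy–Schwarz in time gives $|\Gamma(f_{\mathbf z_t})|\lesssim\sqrt{t/(\vartheta K_-)}$.

In item 2, we use $|\mathcal L'(f)|_a^2=2(\mathcal L(f)-\min_{\mathcal H}\mathcal L)\le2\mathcal L(f)$. By (1) and convexity, $\|\mathbf D_t^{1/2}\mathbf m_t\|_2^2\le4AU\bar S$. Thus $|\Gamma(f_{\mathbf z_t})|\lesssim t\bar S\sqrt{U/K_-}$.

Both claims now follow from (8). ∎

### B.3 Proof of Theorem 1: lower bound

Since $\kappa\ge1$, we may assume $\gamma>0$ and $K_-\ge C$. Given a dictionary for $V$, take the sample of Theorem 2. Because $V$ is resolving,

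$$
\mathcal L(\Pi_Vf^\circ)\le\tfrac12\|f^\circ-\Pi_Vf^\circ\|^2+\tfrac12\|\Pi_Vf^\circ\|^2=\mathcal L(f^\circ)\le\mathcal L(0)/8 .
$$

Let $\mathbf D$ have finite condition number $\kappa$, and scale it so that $S(\mathbf D)=1$. In $\lceil\kappa\rceil$ steps, GD multiplies $\mathcal L-\min_V\mathcal L$ by at most $e^{-2}$, and hence halves the objective. Theorem 2 gives $\kappa\gtrsim K_-$. ∎

### B.4 Proof of Corollary 2

For each block, choose an orthonormal basis $\mathbf v^{(1)},\dots,\mathbf v^{(B')}$, with $B'\le B$, of the image of its span under $\mathbf v$. Apply (2) with parameter $\log(8N)$ to the Hilbert-space-valued sums

$$
\big(\langle\boldsymbol\xi,\mathbf v^{(q)}\rangle\big)_q,
\qquad
\big(\Pi(\boldsymbol\xi\mathbf v^{(q)})\big)_q .
$$

Their sums of squared coefficients are at most $B$ and $B\max_i\Pi_{ii}$. Take $L=B\log(8N)$ in Step 1. By Cauchy–Schwarz, (6) and hence (7) hold on the whole span of every block. Diagonalizing the blocks of $\mathbf D$ writes $P_{\mathbf D}(\lambda)$ as a sum of terms $\lambda(\psi)^2$ with $\psi$ in these spans. This gives (9), and the rest is unchanged. ∎

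## Appendix C. Proofs of the Upper Bound

In this appendix, constants in $\lesssim$ may depend on $J$ but never on $b$. Put $m=\Lambda\mu$. For each level $j$, fix a smooth nonnegative partition of unity $(\chi_Q)_{Q\in\mathcal D_j}$ on $\Omega$ whose members satisfy the hypotheses of (S3).

### C.1 Proof of Proposition 2

Set $\ell_{-1}=1$. For $Q\in\mathcal D_j$, equip $H^s(Q^*)$ with the squared Hilbert norm

$$
\mathcal E_Q(f)=|f|_{s,Q^*}^2+\int_{Q^*}f^2dm+\ell_{j-1}^{-2s}\|f\|_{L^2(Q^*)}^2 .
$$

The $\mathcal E_Q$-orthogonal complement $Y_Q$ of $\ker p_Q$ has dimension $\binom{k+d}d$. Let $(y_{Q,i})_i$ be an orthonormal basis of it. Since $\|y_{Q,i}\|_{Q^*}\le b^s$, (S1) and (S3) show that $\chi_Qy_{Q,i}/(Cb^s)$ is localized at $Q$. These functions form $\mathcal U$.

Let $A_j(f)=a(f)+\ell_{j-1}^{-2s}\|f\|_{L^2}^2$ and $f_0=f$. Given $f_j$ with $j\le J$, split its restriction to each $Q^*$, $Q\in\mathcal D_j$, as $y_Q+z_Q$ with $y_Q\in Y_Q$ and $z_Q\in\ker p_Q$. Set $f_{j+1}=\sum_Q\chi_Qz_Q$, so that $f_j-f_{j+1}=\sum_Q\chi_Qy_Q$. Then

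$$
A_{j+1}(f_{j+1})
\overset{(a)}\lesssim\sum_Q\Big(\|z_Q\|_{Q^*}^2+\int_{Q^*}z_Q^2\,dm\Big)
\overset{(b)}\lesssim\sum_Q\mathcal E_Q(z_Q).
$$

Step (a) uses Lemma D.1 and (S3), and (b) uses (S2). By orthogonality and (S4), $\sum_Q[\mathcal E_Q(y_Q)+\mathcal E_Q(z_Q)]\lesssim A_j(f_j)$.

Each level thus loses a constant independent of $b$. Since $A_0\lesssim a$, we obtain

$$
f=\sum_{u\in\mathcal U}c_uu+f_{J+1},
\qquad
\sum_uc_u^2+a_0(f_{J+1})\lesssim b^{2s}a(f).
$$

Apply $\lambda$ and Cauchy–Schwarz. ∎

### C.2 Estimates near the zero set

Fix $u$ localized at $Q_0\in\mathcal D_{j_0}$. A *chain* is a sequence of cubes from consecutive levels in which the doubles of successive cubes intersect. Our *nodes* are the chains that begin with a cube $Q\in\mathcal D_{j_0}$ satisfying $2Q\cap2Q_0\ne\emptyset$. Ordered by extension, they form a forest with at most $5^d$ roots, $O(b^d)$ children per node, and leaves at level $J$.

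For a chain $\pi$, let $Q_\pi$ be its last cube, $\ell_\pi$ the side of that cube, $\pi^-$ its parent, and

$$
\theta_\pi=\prod_{Q\in\pi}\chi_Q .
$$

The function $\theta_\pi$ satisfies the hypotheses of (S3) for $Q_\pi$. For a non-leaf node, it is the sum of the corresponding functions of its children. For every node, it vanishes outside $6Q_0$. Since $b\ge5$, we have $Q_\pi^*\subset Q_{\pi^-}^*$. Each cube ends at most $C_J$ chains, so the boxes $Q_\pi^*$ of all nodes together have overlap at most $C_J$.

Write $p_\pi=p_{Q_\pi}u$ and

$$
e_\pi=|u|_{s,Q_\pi^*},\qquad
M_\pi=\max_{Q_\pi^*}|u|,\qquad
I_\pi=\int_{Q_\pi^*}u^2dm,\qquad
w_\pi=\ell_\pi^{2\nu}m(Q_\pi^*).
$$

None of these four quantities increases from parent to child, and $w_\pi\le1$ at leaves. By (S1), (S2), and (S4),

$$
\|u-p_\pi\|_{\infty,Q_\pi^*}\le C\ell_\pi^\nu e_\pi,
\qquad
\sum_\pi(e_\pi^2+I_\pi)\lesssim1 .\tag{10}
$$

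Call $\pi$ *critical* if $\min_{Q_\pi^*}|u|<M_\pi/2$. Every ancestor of a critical node is critical. Call $\pi$ *rough* if $M_\pi\le C_1b^k\ell_\pi^\nu e_\pi$, and *smooth* otherwise. The constant $C_1=C_1(d,s)$ is chosen in the next proof.

**Lemma C.1 (Few critical children).** Let $\pi$ be smooth. Every child $\pi'$ satisfies $\|u-p_\pi\|_{\infty,Q_\pi^*}\le M_{\pi'}/10$, and at most $Cb^{d-1}$ children are critical.

*Proof.* Write $p=p_\pi$, $\eta=\|u-p\|_{\infty,Q_\pi^*}$, and $\ell'=\ell_\pi/b$. Since $p$ has degree at most $k$, we have $\|p\|_{\infty,Q_\pi^*}\le Cb^k\|p\|_{\infty,Q_{\pi'}^*}$. Therefore

$$
M_\pi-\eta\le Cb^k(M_{\pi'}+\eta).
$$

Smoothness and (10) give $M_\pi\ge cC_1b^k\eta$. For large $C_1$, it follows that $M_{\pi'}\ge10\eta$.

Now let $\pi'$ be critical. On $Q_{\pi'}^*$ we have $\min|p|\le0.6M_{\pi'}$ and $\max|p|\ge0.9M_{\pi'}>0$. Hence $\ell'\|\partial_ip\|_\infty\ge c\|p\|_\infty$ on this box for some $i$. Markov's inequality for $\partial_ip$ shows that a fixed fraction of the box lies in

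$$
Z_i=\{x:\ell'|\partial_ip(x)|>c'|p(x)|\}.
$$

For a nonzero univariate polynomial of degree at most $k$, the ratio $|p'/p|$ is at most $k$ divided by the distance to the nearest complex root. Each line parallel to axis $i$ therefore meets $Z_i$ in length at most $2k^2\ell'/c'$. By Fubini's theorem, $\bigcup_iZ_i$ has volume $O(\ell'\ell_\pi^{d-1})$ in $Q_\pi^*$. The children's boxes have bounded overlap and volume at least $\ell'^d$, which gives the count. ∎

Set $\alpha=\max\{2s-3,0\}/(2s-1)$.

**Lemma C.2 (Hardy-type inequality).** For $1\le T\le\Lambda$,

$$
\sum_{\pi:\,w_\pi>T}\ell_\pi^{-2\nu}M_\pi^2\lessapprox(\Lambda/T)^\alpha .
$$

*Proof.* A noncritical node in the sum contributes at most $m(Q_\pi^*)M_\pi^2\le4I_\pi$, and these terms are controlled by (10).

It remains to treat the set $\mathcal F$ of critical nodes with $w_\pi>T$ at one level, of side $\ell$. Since $m$ has total mass $\Lambda$,

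$$
|\mathcal F|\lesssim(\Lambda/T)\ell^{2\nu}.\tag{11}
$$

For $\pi\in\mathcal F$, follow the ancestors $\pi=\pi_0,\pi_1,\dots,\pi_q$ until the first node that is rough or a root. Put $\tilde e_\tau=e_\tau+1$ for roots and $\tilde e_\tau=e_\tau$ otherwise. Decompose

$$
u=(u-p_{\pi_0})+\sum_{i=1}^q(p_{\pi_{i-1}}-p_{\pi_i})+p_{\pi_q}.
$$

By (10), the $i$th difference is $O(\ell_{\pi_i}^\nu e_{\pi_i})$ on $Q_{\pi_{i-1}}^*$. The last polynomial is $\lessapprox\ell_{\pi_q}^\nu\tilde e_{\pi_q}$ on $Q_{\pi_q}^*$, by roughness or by the bound on $\|u\|_\infty$. Markov's inequality bounds the gradients of all these polynomials. Criticality gives $M_\pi\le2\operatorname{osc}_{Q_\pi^*}u$. Hence

$$
M_\pi\lessapprox\ell\sum_{i=0}^q\ell_{\pi_i}^{\nu-1}\tilde e_{\pi_i},
\qquad
\ell^{-2\nu}M_\pi^2\lessapprox\sum_{i=0}^q(\ell_{\pi_i}/\ell)^{2\nu-2}\tilde e_{\pi_i}^2 .
$$

Fix a node $\tau$, and write $z=\ell_\tau/\ell=b^i$. On any such path through $\tau$, the nodes strictly between $\pi$ and $\tau$ are smooth and critical. By Lemma C.1, at most $Cb^d(Cb^{d-1})^{i-1}\lessapprox z^{d-1}$ paths pass through $\tau$ when $i\ge1$, and at most one does when $i=0$. Since $\ell\le1/z$, (11) also bounds this number by $C_J(\Lambda/T)z^{-2\nu}$.

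The total coefficient of $\tilde e_\tau^2$ is therefore

$$
\lessapprox\min\{z^{2s-3},(\Lambda/T)z^{-2}\}\le(\Lambda/T)^\alpha .
$$

Sum over $\tau$ using (10), and then over the at most $J+1$ levels. ∎

### C.3 Proof of Proposition 3

Let $1\le T'\le T\le\Lambda$ and the positive integers $L_1,L_2$ be parameters, chosen in Step 5.

**Step 1: telescoping.** Set $q_\pi=0$ if $\pi$ is rough or $w_\pi>T$, and $q_\pi=p_\pi$ otherwise. Let $\hat e_\pi=\ell_\pi^{-\nu}\|u-q_\pi\|_{\infty,Q_\pi^*}$. By (10) and Lemma C.2,

$$
\hat e_\pi\lessapprox e_\pi\quad\text{if }w_\pi\le T,
\qquad
\sum_\pi\hat e_\pi^2\lessapprox(\Lambda/T)^\alpha .\tag{12}
$$

For a root, put $q_{\pi^-}=0$ and $\hat e_{\pi^-}=1$. Define $\Delta_\pi=\theta_\pi(q_\pi-q_{\pi^-})$. By (S1) and (S3),

$$
\|\Delta_\pi\|+\ell_\pi^{-\nu}\|\Delta_\pi\|_\infty\lessapprox\hat e_\pi+\hat e_{\pi^-}.\tag{13}
$$

The sum of the $\Delta_\pi$ telescopes:

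$$
u=\sum_\pi\Delta_\pi+h,\qquad h=\sum_{\pi\text{ leaf}}\theta_\pi(u-q_\pi).
$$

At a leaf, $w_\pi\le1$, so (S2) or roughness gives $\|u-q_\pi\|_{Q_\pi^*}\lessapprox e_\pi$. Lemma D.1 and (S3) yield $a_0(h)\lessapprox1$. Moreover, (S1) at level $J$ gives $\Lambda\|f\|_\infty^2\lesssim a_0(f)$, and therefore

$$
a(f)\lesssim a_0(f)\qquad(f\in\mathcal H).\tag{14}
$$

In particular, $a(u-h)\lessapprox1$.

**Step 2: grouping terms that cancel on the data.** Call $\pi$ *active* if it is smooth, critical, and $1<w_\pi\le T$. Every inactive node satisfies

$$
\int_{Q_\pi^*}q_\pi^2\,dm\lesssim I_\pi+e_\pi^2 .\tag{15}
$$

Indeed, suppose $q_\pi\ne0$. Either $\pi$ is noncritical, in which case $|p_\pi|\lesssim M_\pi\le2|u|$ on its box, or $w_\pi\le1$, in which case (10) applies.

Join each active node to all its children, and call the connected components *groups*. They partition the nodes. Leaves are inactive, and the top $\tau$ of a group $\mathcal G$ has an inactive parent or no parent. Telescoping within the group gives

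$$
G_{\mathcal G}:=\sum_{\pi\in\mathcal G}\Delta_\pi
=\sum_{\pi\in\mathcal G\text{ inactive}}\theta_\pi q_\pi-\theta_\tau q_{\tau^-}.
$$

Bound $\|G_{\mathcal G}\|^2$ using the first expression, Lemma D.1, (12), and (13). Bound $\int G_{\mathcal G}^2\,dm$ using the second expression and (15). Each node occurs $O(b^d)$ times, so

$$
\sum_{\mathcal G}a(G_{\mathcal G})\lessapprox(\Lambda/T)^\alpha .\tag{16}
$$

**Step 3: the essential terms of a group.** Call $\pi\in\mathcal G$ *essential* if it is the top, or if it is critical and $w_\pi>T'$.

If $\mathcal G$ has more than one node, its top is active, so $w_\tau\le T$. Consider depth $i\ge1$ below the top, and put $z=b^i$. Lemma C.1 bounds the number of essential nodes there by $C_Jz^{d-1}$. Comparing their masses with $m(Q_\tau^*)$ bounds it by $C_J(T/T')z^{-2\nu}$. Since $2\nu+d-1=2s-1$,

$$
\#\{\text{essential nodes of }\mathcal G\}\lesssim(T/T')^{(d-1)/(2s-1)}.\tag{17}
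$$

This bound contains no power of $b$.

A nonessential node $\pi$ has an active parent. By (12), the right side of (13) is then $\lessapprox e_{\pi^-}$. If $w_\pi\le T'$, it follows that $a(\Delta_\pi)\lessapprox T'e_{\pi^-}^2$. Otherwise $\pi$ is noncritical, and Lemma C.1 gives $|\Delta_\pi|\lesssim M_\pi\le2|u|$ on its box. In that case $a(\Delta_\pi)\lessapprox e_{\pi^-}^2+I_\pi$. Summing over the whole forest,

$$
\sum_{\pi\text{ nonessential}}a(\Delta_\pi)\lessapprox T'.\tag{18}
$$

**Step 4: sampling.** In each group, retain the essential terms. Replace the sum of the others by the average of $L_2$ independent one-term estimators from Lemma D.2. The result $Y_{\mathcal G}$ vanishes outside $Q_\tau^*$ and has mean $G_{\mathcal G}$. Splitting second moments into squared mean and variance gives

$$
\sigma(Y_{\mathcal G})\lesssim a(G_{\mathcal G})+\frac1{L_2}\sum_{\pi\in\mathcal G\text{ nonessential}}a(\Delta_\pi).
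$$

Apply Lemma D.2 again to select one group, and let $Y$ be the average of $L_1$ independent copies of the resulting estimator. Then $\mathbb EY=u-h$. By (16) and (18),

$$
\sigma(Y)\lessapprox1+\frac{(\Lambda/T)^\alpha+T'/L_2}{L_1}.\tag{19}
$$

By (17), each value of $Y$ is a linear combination of at most

$$
C_JL_1\big((T/T')^{(d-1)/(2s-1)}+L_2\big)\tag{20}
$$

functions $\Delta_\pi$.

**Step 5: parameters.** When $\gamma>0$, we have $\alpha(1-\gamma)=\gamma$. Choose the parameters as follows.

| Case | $T$ | $T'$ | $L_1$ | $L_2$ |
|---|---|---|---|---|
| $d=1$ | $\Lambda$ | $1$ | $1$ | $1$ |
| $d\ge2$, $s\le3/2$ | $1$ | $1$ | $1$ | $1$ |
| $\gamma>0$, $\nu\le1$ | $\Lambda^\gamma$ | $\Lambda^\gamma$ | $L$ | $1$ |
| $\gamma>0$, $\nu>1$ | $K_0L_0^\zeta$ | $K_0L_0$ | $1$ | $L_0$ |

In the last row, $L_0=\min\{L,\lfloor\Lambda^{1/\zeta}\rfloor\}$ and $K_0=(\Lambda/L_0^\zeta)^\gamma$. Thus $1\le K_0\lesssim K_L$, $(\Lambda/T)^\alpha=K_0$, and $(T/T')^{(d-1)/(2s-1)}=L_0$. In every row, $1\le T'\le T\le\Lambda$, the bound (19) is $\lessapprox K_L$, and the count (20) is at most $C_JL$.

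**Step 6: rounding.** The total number of chains, over all starting cubes, is $n_*\lesssim\ell_J^{-d}$. Both applications of Lemma D.2 use probabilities at least $1/(2n_*)$. Also, $|q_\pi-q_{\pi^-}|\lesssim1$ on $Q_\pi^*$. Hence $Y$ is a sum of at most $C_JL$ terms $\theta_\pi q$, where each polynomial $q$ has coefficients $O(n_*^2)$ in the monomials centered and scaled to $Q_\pi$.

Multiplied by $\theta_\pi$, each such monomial has $a_0$-energy $O(\ell_J^{-2s})$. The quantities $n_*$, $L$, and $1/\ell_J$ are polynomially bounded in $\Lambda$. For a large constant $C_2=C_2(J)$, we may therefore round all coefficients to

$$
\Lambda^{-C_2}\mathbb Z\cap[-\Lambda^{C_2},\Lambda^{C_2}]
$$

and obtain $X$ with $a_0(X-Y)\le1$ always. By (14), $\sigma(X)\lessapprox K_L$. Also $a_0(u-\mathbb EX)\lessapprox1$, and $X$ vanishes outside $6Q_0$.

Define $\mathcal C_L$ to be the set of all sums of at most $C_JL$ terms $\theta_\pi q$, where $\pi$ is any chain and $q$ has degree at most $k$ and coefficients in the displayed set. This set contains every value of $X$ and is independent of the sample and of $u$. After enlarging $C_J$, its size is at most $\Lambda^{C_JL}$. ∎

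### C.4 Proof of Theorem 1: upper bound

Let $C_J$ be the constant in Proposition 3, and assume $N\ge2\max\{\dim V,\Lambda^{C_J}\}$. Take

$$
L=\min\Big\{\lfloor\Lambda\rfloor,\Big\lfloor\frac{\log(N/2)}{C_J\log\Lambda}\Big\rfloor\Big\}.
$$

Then $L\ge1$, $|\mathcal C_L|\le N/2$, and $K_L\lesssim K\log^\beta(e\Lambda)$.

The form $\lambda\mapsto|\lambda\circ\Pi_V|_{a_0}^2$ is positive definite on $V^*$. It therefore equals $\sum_i\lambda(v_i)^2$ for some basis $(v_i)$ of $V$. Let $\Psi$ consist of this basis and $\Pi_V\mathcal C_L$, padded by repetitions to size $N$. This dictionary is independent of the sample.

Given a sample, take $\mathcal U$ from Proposition 2 and a random $X_u$ for each $u\in\mathcal U$ from Proposition 3. For $\lambda\in\mathcal H^*$, define

$$
P(\lambda)=|\lambda|_{a_0}^2+\sum_{u\in\mathcal U}\mathbb E\lambda(X_u)^2 .
$$

The sets $6Q$ over all levels have overlap at most $C_J$. Lemma D.1 and (14) give $P(\lambda)\lessapprox K_L|\lambda|_a^2$. Conversely,

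$$
|\lambda|_a^2
\overset{(a)}\lessapprox|\lambda|_{a_0}^2+\sum_u\lambda(\mathbb EX_u)^2+\sum_u\lambda(u-\mathbb EX_u)^2
\overset{(b)}\lessapprox P(\lambda).
$$

Step (a) is Proposition 2. Step (b) uses Jensen's inequality for the first sum and Lemma D.1, applied to $a_0$, for the second.

Give each $v_i$ learning rate $1$. For $\phi\in\mathcal C_L$, give $\Pi_V\phi$ learning rate $\sum_u\Pr(X_u=\phi)$, and give the padding rate $0$. Then $P_{\mathbf D}(\lambda)=P(\lambda\circ\Pi_V)$ for $\lambda\in V^*$. Since $V$ is resolving,

$$
a(\Pi_Vf)\le\|\Pi_Vf\|^2+2\int f^2dm+2\|f-\Pi_Vf\|^2\le2a(f).
$$

Hence $|\lambda|_{a,V}^2\le|\lambda\circ\Pi_V|_a^2\le2|\lambda|_{a,V}^2$. Proposition 1 now gives

$$
\kappa(\Psi,\mathbf D,\mu)\le C_J'\,b^C\,K\log^\beta(e\Lambda).
$$

The exponent $C$ is independent of $J$, and $b\le5\Lambda^{1/(2\nu J)}$. Choosing $J\ge C/(\nu\varepsilon)$ proves the upper bound. ∎

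## Appendix D. Internal Lemmas

**Lemma D.1 (Bounded overlap).** Let $U_i$ be finitely many closed sets, with every point in at most $n_0$ of them. Let $\mathcal H_i$ consist of the functions in $\mathcal H$ that vanish outside $U_i$. If $\mathsf a$ is any of the forms $\|\cdot\|^2$, $a$, $a_0$, or $A_j$, then

$$
\mathsf a\Big(\sum_if_i\Big)\le Cn_0\sum_i\mathsf a(f_i)\quad(f_i\in\mathcal H_i),
\qquad
\sum_i|\lambda|_{\mathsf a,\mathcal H_i}^2\le Cn_0|\lambda|_{\mathsf a}^2 .
$$

*Proof.* Pass to the equivalent Sobolev–Slobodeckij norm. In each single integral, at most $n_0$ summands are nonzero at almost every point. In each double integral, at most $2n_0$ differences are nonzero at almost every pair. Cauchy–Schwarz proves the first inequality.

For the second, let $f_i\in\mathcal H_i$ be the $\mathsf a$-Riesz representer of $\lambda$ restricted to $\mathcal H_i$. Then

$$
\sum_i\mathsf a(f_i)=\lambda\Big(\sum_if_i\Big)\le|\lambda|_{\mathsf a}\Big(Cn_0\sum_i\mathsf a(f_i)\Big)^{1/2},
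$$

and $\mathsf a(f_i)=|\lambda|_{\mathsf a,\mathcal H_i}^2$. ∎

**Lemma D.2 (One-term estimator).** In the setting of Lemma D.1, let $Y_1,\dots,Y_q$ be finitely valued random functions with $Y_i\in\mathcal H_i$. There are probabilities $p_i\ge1/(2q)$ such that $Y=Y_I/p_I$, with $I\sim(p_i)$ drawn independently, satisfies

$$
\mathbb EY=\sum_i\mathbb EY_i,\qquad \sigma(Y)\le Cn_0\sum_i\sigma(Y_i).
$$

For a deterministic function, $\sigma(f)=a(f)$.

*Proof.* Let $\Sigma=\sum_i\sigma(Y_i)$, which we may assume positive, and take $p_i=\sigma(Y_i)/(2\Sigma)+1/(2q)$. The formula for the mean is immediate. A functional on $\mathcal H_i$ extends to $\mathcal H$ with the same dual norm, so $\mathbb E\lambda(Y_i)^2\le\sigma(Y_i)|\lambda|_{a,\mathcal H_i}^2$. By Lemma D.1,

$$
\mathbb E\lambda(Y)^2=\sum_i\frac{\mathbb E\lambda(Y_i)^2}{p_i}
\le2\Sigma\sum_i|\lambda|_{a,\mathcal H_i}^2
\le Cn_0\Sigma\,|\lambda|_a^2 .
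$$

The last assertion is Hilbert-space duality. ∎
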